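# Optimizing Performative Risk in the Face of Rational Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much data it takes to optimize the performative risk of a model with $d$ parameters when the distribution shift is unknown. Generic shifts require order $d$ deployments and $d^2$ samples. We prove that if the shift comes from agents who best respond to their own scores, with arbitrary unknown costs, then $\mathrm{poly}(\log\log d)$ deployments and $\sqrt d\,\mathrm{poly}(\log\log d)$ samples suffice at any fixed accuracy. The guarantee is stationarity for a slightly randomized model in general, and global optimality when the risk is convex. In the convex case, order $\sqrt{d/\log d}$ samples are necessary. When responses are smooth the dimension disappears, and if agents can also be observed twice, retraining with a learned regularizer matches the rates of supervised learning.

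## 1 Introduction

People who are scored by a model adapt to it. Perdomo et al. (2020) describe this with a map $\mathcal D(\cdot)$ from parameters to data distributions, and with the *performative risk*

$$\mathrm{PR}(\theta)=\mathbb E_{z\sim\mathcal D(\theta)}[\ell(z;\theta)].$$

A minimizer $\theta_{\rm PO}$ over the feasible set $\Theta$ is *performatively optimal*. The usual practice is instead to retrain,

$$\theta_t\in\arg\min_{\theta\in\Theta}\ \mathbb E_{z\sim\mathcal D(\theta_{t-1})}[\ell(z;\theta)],$$

and the fixed points of retraining can be far from optimal (Miller et al., 2021). Kabra and Patel (2024) showed that a regularizer closes this gap in a scalar example, provided its weight is computed from the parameters of the shift. They asked whether such a correction exists in general, whether it can be learned without knowing the shift, and what happens in classification with rational agents.

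Existing methods for optimizing PR mostly either assume a form for $\mathcal D(\cdot)$ or treat it as a black box. The first approach requires knowing how people respond. The second must experiment with every parameter. We show that rationality of the agents makes both unnecessary. For linear scores, convex risk and a small fixed accuracy, the dependence on $d$ is as follows.

| Source of the shift | Deployments | Samples |
|---|---|---|
| Generic mean shift | $\Omega(d)$ | $\Omega(d^2)$ |
| Rational agents, arbitrary costs | $\mathrm{poly}(\log\log d)$ | $\tilde\Theta(\sqrt d)$ |
| Rational agents, Lipschitz responses | $O(1)$ | $O(1)$ |

Our main result, Theorem 4.1, gives the same upper bounds for finding stationary points with nonlinear models, nonconvex risks and discontinuous responses. It includes strategic classification with the 0–1 loss.

## 2 Generic Shifts Force Exploration of Every Direction

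Let $d\ge4$, let $B$ be the Euclidean unit ball of $\mathbb R^d$, and let $\Theta\subseteq\frac12B$ be closed and convex. Each $\theta\in B$ defines a score $f_\theta:\mathcal X\to[-1,1]$. Its gradient in the parameters, $\nabla f_\theta(x)$, has norm at most 1 and is 1-Lipschitz in $\theta$. Examples are *linear scores* $\langle\theta,x\rangle$ with $x\in B$, and smooth neural networks after rescaling. For $z=(x,y)$, the loss is

$$\ell(z;\theta)=\varphi(f_\theta(x),y)+\tfrac\gamma2\|\theta\|^2,\qquad \gamma\in[0,1],$$

where $\varphi(\cdot,y)$ maps $[-2,2]$ to $[0,1]$. The *squared loss* is $\varphi(s,y)=(s-y)^2/9$ with $|y|\le1$. In one *deployment*, the learner chooses $\theta\in B$ and receives any number of fresh independent samples.

With this normalization, stochastic gradient descent has dimension-free rates when the distribution is fixed. A standard argument from derivative-free optimization (Shamir, 2013) shows that performativity destroys these rates.

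**Theorem 2.1 (Generic mean shifts).** Take linear scores, the squared loss, $\gamma=1$ and $\Theta=\frac12B$. There are absolute constants $c,\varepsilon_0>0$ and a family of shifts, each with mean affine in $\theta$ and strongly convex PR, with the following property. A learner that uses at most $cd$ deployments, or at most $cd^2$ samples, has $\mathbb E\,\mathrm{PR}(\hat\theta)-\mathrm{PR}(\theta_{\rm PO})\ge\varepsilon_0$ on some member of the family.

In these examples the population reacts to the weight on a feature that none of its members ever has. We next show that rational agents cannot behave this way.

## 3 Rational Agents Reveal the Directions That Matter

**Definition 3.1 (Rational shifts).** An agent has a label $y$ and a set $A\subseteq\mathcal X$ of available features. Facing a score function $s:\mathcal X\to[-2,2]$, she presents some $x\in A$. Fix $\Lambda\ge1$. A shift is *rational* if it comes from a distribution over agents of one of two kinds.

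1. *Score-seeking agents* maximize $U(s(x),x)$ over $A$. Each $U(\cdot,x)$ is $C^2$, with $1\le\partial_sU\le\Lambda$ and $|\partial_s^2U|\le\Lambda$. Here $\varphi(\cdot,y)$ is $C^2$, with its first two derivatives bounded by 1 in absolute value.
2. *Threshold agents* present a point with $s(x)\ge0$ whenever $A$ contains one. Here $\varphi(s,y)$ depends on $s$ only through $\mathbf 1\{s\ge0\}$.

We assume that maximizers exist and that choices are measurable. Ties may be broken arbitrarily.

The first kind includes $U(s,x)=s-c(x)$ for an arbitrary cost $c$. The second is the model of Hardt et al. (2016), with $A$ the set of affordable manipulations. The sets and utilities are unknown and vary across agents. Nothing is assumed about their geometry in $x$.

Under a rational shift PR can be discontinuous, so we randomize two scalars. Fix $r\in(0,\frac12]$. When $\theta$ is deployed, each agent faces the *jittered* score $af_\theta+b$, where $(a,b)$ is drawn independently and uniformly from $Q=[1-r,1]\times[0,r]$. For a score function $f$, let $\mathcal D_r(f)$ be the resulting law of $(a,b,x,y)$, and put

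$$R(f)=\mathbb E_{\mathcal D_r(f)}\,\varphi(af(x)+b,y),\qquad \mathrm{PR}_r(\theta)=R(f_\theta)+\tfrac\gamma2\|\theta\|^2 .$$

**Theorem 3.2 (Revealed-preference inequality).** There is an absolute constant $C\ge1$ such that, with $L=C\Lambda^2/r$, every rational shift satisfies

$$|R(f)-R(g)|\le L\kappa+\Pr_{\mathcal D_r(f)}\big(|f(x)-g(x)|>\kappa\big)+\Pr_{\mathcal D_r(g)}\big(|f(x)-g(x)|>\kappa\big)$$

for all $f,g:\mathcal X\to[-1,1]$ and all $\kappa\ge0$.

Thus two models that nearly agree on the data they induce have nearly the same risk, however much they differ elsewhere. If a direction in parameter space affects the risk, some agents must display it. Writing $R(\theta)=R(f_\theta)$ and taking $\kappa=\|\theta-\theta'\|$ also shows that $R$ is $L$-Lipschitz on $B$.

## 4 About $\sqrt d$ Samples Are Sufficient and Necessary

We measure stationarity in the sense of Goldstein. Let $\partial_\delta\mathrm{PR}_r(\theta)$ be the closed convex hull of the gradients of $\mathrm{PR}_r$ at points within distance $\delta$ of $\theta$. Define

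$$\mathrm{Gap}_\delta(\theta)=\min_{g\in\partial_\delta\mathrm{PR}_r(\theta)}\ \max_{v\in\Theta}\ \langle g,\theta-v\rangle .$$

If $\Theta$ contains a ball of radius $\varrho$ around $\theta$, a gap of $\varepsilon$ gives such a $g$ with norm at most $\varepsilon/\varrho$.

**Theorem 4.1 (Rational shifts, stationarity).** Let $\varepsilon,\delta,r\in(0,\frac12]$. There is a learner that, under every rational shift, returns $\hat\theta\in\Theta$ with $\mathbb E\,\mathrm{Gap}_\delta(\hat\theta)\le\varepsilon$ using at most

$$P\ \text{ deployments and }\ P\sqrt d\ \text{ samples},\qquad P=\Big(\frac{\Lambda\log_2\log_2 d}{\varepsilon\delta r}\Big)^{O(1)} .$$

Suppose also that for every agent and every $\theta$, the vector $\nabla f_\theta(x)$ at her choice is a $\Lambda$-Lipschitz function of $(a,b)\in Q$. Then $(\Lambda/(\varepsilon\delta r))^{O(1)}$ samples suffice, whatever $d$ is.

The extra condition holds, for example, for linear scores and $U=s-c(x)$ with $c$ a $1/\Lambda$-strongly convex cost on a convex set. If each jittered copy of a model is counted as its own deployment, the sample bound also bounds the deployments, and it is still sublinear in $d$.

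The learner keeps nested subspaces $W_0\subseteq\dots\subseteq W_K=\mathbb R^d$ with orthogonal projections $\Pi_k$. A *level-$k$ probe at $w$* is the random model

$$\vartheta=w+\rho(\xi_0+\dots+\xi_K).$$

The $\xi_i$ are independent, $\xi_k$ is uniform on the unit sphere of $W_k$, and each other $\xi_i$ is uniform in the unit ball of $W_i$. If $W_i=\{0\}$ then $\xi_i=0$.

Put $\sigma=\delta/2$. The learner runs $S$ stages, starting from any center in $\Theta$. A stage with center $\theta$ sets $v_1=\theta$ and $W_0=\dots=W_{K-1}=\{0\}$. It then repeats the following for $j=1,\dots,J$.

1. Add $v_j-\theta$ to every $W_k$. Draw $w_j$ uniformly from the segment between $\theta$ and $\theta+\sigma(v_j-\theta)$.
2. Deploy $M$ independent level-0 probes at $w_j$, with one sample each. If $\varphi^{(i)}$ are the observed values of $\varphi$, set
$$g_j=\gamma w_j+\frac{\dim W_0}{\rho M}\sum_{i=1}^M\varphi^{(i)}\xi_0^{(i)}.$$
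3. For each $k=1,\dots,K$, deploy one level-$k$ probe $\vartheta$ at $w_j$ and collect $m_k$ samples. Then, simultaneously for all $k$, add their vectors $\Pi_k\nabla f_\vartheta(x)$ to $W_{k-1}$.
4. Set $v_{j+1}=\mathrm{Proj}_\Theta(v_j-\eta g_j)$.

The next center is $\theta+\sigma(v_j-\theta)$ for a uniformly random $j\le J$. The output is the center of a uniformly random stage. Appendix C gives the parameters.

The idea is that a random perturbation in $n$ dimensions moves about $1/\sqrt n$ along any given direction. If that direction affects the risk, Theorem 3.2 forces about a $1/\sqrt n$ fraction of the agents to display it. The span of about $\sqrt n$ samples therefore captures part of it. Repeating this takes the dimension from $d$ to $\sqrt d$ to $d^{1/4}$, and after $\log\log d$ levels black-box optimization is cheap.

**Theorem 4.2 (Rational shifts, optimality).** Let $\varepsilon\in(0,1]$.

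1. If $\mathrm{PR}_r$ is convex on $B$, the learner attains $\mathbb E\,\mathrm{PR}_r(\hat\theta)-\min_\Theta\mathrm{PR}_r\le\varepsilon$ within the bounds of Theorem 4.1 for $\delta=\varepsilon/(8L)$.
2. Take linear scores and utilities $s-c(x)$ with arbitrary costs. Suppose $0\in\Theta$ and PR is convex on $B$. Then $\mathbb E\,\mathrm{PR}(\hat\theta)-\mathrm{PR}(\theta_{\rm PO})\le\varepsilon$ is attainable with $P$ deployments and $P\sqrt d$ samples, where $P=(2\varepsilon^{-1}\log_2\log_2d)^{O(1)}$.

The second part concerns the original risk, with no jitter in the final model. Its dependence on $d$ is nearly optimal.

**Theorem 4.3 (Rational shifts, lower bound).** Take linear scores, the squared loss, $\gamma=1$ and $\Theta=\frac12B$. There is an absolute constant $\varepsilon_0>0$ such that the following holds for all large $d$. For every learner that uses at most $\sqrt{(d-1)/\log d}$ samples, some population with utilities $s-c(x)$ has PR strongly convex on $B$ and $\mathbb E\,\mathrm{PR}(\hat\theta)-\mathrm{PR}(\theta_{\rm PO})\ge\varepsilon_0$.

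Global optimality needs some condition such as convexity. Take the squared loss and $\gamma=0$. Give every agent the label 1 and two options: $0$ for free, or a hidden random unit vector $u$ at cost $\frac14$. Then $\mathrm{PR}(u/2)=\frac1{36}$, whereas $\mathrm{PR}(\theta)=\frac19$ whenever $\langle u,\theta\rangle<\frac14$. Until $u$ appears, each deployment reveals it with probability at most $e^{-d/32}$.

## 5 A Learned Regularizer Corrects Retraining When Agents Are Seen Twice

The polynomial in Theorem 4.1 has high degree. Much better rates are possible when responses are smooth and an agent can be observed under two score functions.

Consider score-seeking agents with features in a Euclidean space. Let $x(a,b,\theta)$ be an agent's choice under $af_\theta+b$, and write $F=f_\theta(x)$ and $G=\nabla f_\theta(x)$ at that choice. Call the population *smooth* if, for every agent:

- $U(s,x)$ and $f_\theta(x)$ are jointly $C^2$ in their arguments;
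- $x(a,b,\theta)$ is $C^1$ on a neighborhood of $[\frac12,1]\times[0,\frac12]\times\Theta$;
- the partial derivatives of $F$ and $G$ in $a$ and $b$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz in $(a,b)$ there.

At step $t$, put $\zeta_t=\min\{\frac12,1/\lambda_t\}$. Observe one fresh agent $z_t=(x,y)$ under $f=f_{\theta_{t-1}}$, which gives $F$ and $G$. Toss a fair coin and observe her again under $(1-\zeta_t)f$ or $f+\zeta_t$, which gives $\tilde F$ and $\tilde G$. Then retrain:

$$\theta_t\in\arg\min_{\theta\in\Theta}\ \ell(z_t;\theta)+\langle c_t,\theta\rangle+\frac{\lambda_t}2\|\theta-\theta_{t-1}\|^2,$$

$$c_t=\frac{2\,\partial_s\varphi(F,y)}{\zeta_t}\cdot\begin{cases}G-\tilde G&\text{after rescaling,}\\ \tilde FG-F\tilde G&\text{after shifting.}\end{cases}$$

**Theorem 5.1 (Smooth rational shifts, with regularization).** Let the population be smooth.

1. If PR is convex on $\Theta$ and $\lambda_t=\Lambda\sqrt T$, the average of $\theta_0,\dots,\theta_{T-1}$ has expected excess performative risk at most $39\Lambda/\sqrt T$.
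2. If PR is $\mu$-strongly convex and $\lambda_t=\mu(t+1)/2$, the average of the $\theta_{t-1}$ with weights proportional to $t$ has expected excess performative risk at most $152\Lambda^2/(\mu T)$.

These are the usual dimension-free rates of stochastic convex optimization. The regularizer uses no model of the agents' utilities.

## 6 Related Work

**Performative Prediction.** Stable mixtures of models can be found for arbitrary shifts (Farina and Perdomo, 2026), but stability does not imply optimality. For optimality, Miller et al. (2021) and Izzo et al. (2021) estimate structured distribution maps, and Chen et al. (2024) learn a behavioral model through a low-dimensional summary of the policy. Model-free methods include those of Miller et al. (2021), Jagadeesan et al. (2022), Chayti et al. (2026) and Du et al. (2026). The closest to Theorem 4.1 is that of Liu et al. (2026), who find Goldstein stationary points under decision-dependent distributions from noisy function values. Any guarantee that covers generic shifts is subject to Theorem 2.1.

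**Strategic Classification.** Dong et al. (2018) learn linear classifiers from the responses of agents with unknown convex homogeneous costs. They allow adversarial arrivals and use bandit convex optimization, at a cost polynomial in $d$. Shao et al. (2023) study global learnability under unknown personalized manipulations. Jagadeesan et al. (2021) observed that noise in how agents perceive a classifier smooths their aggregate response. Our jitter has a similar effect.

**Techniques.** Theorem 3.2 is a quantitative form of revealed preference (Samuelson, 1938) and uses the envelope theorem (Milgrom and Segal, 2002). The spherical gradient estimator is from Flaxman et al. (2005). The outer loop of our learner adapts Zhang et al. (2020) and Cutkosky et al. (2023), whose method Kornowski and Shamir (2024) combined with smoothing. Maheswaranathan et al. (2019) guide random search by a subspace of surrogate gradients. The identity behind Theorem 5.1 is a form of the symmetry of Slutsky (1915). Related symmetries drive equilibrium propagation (Scellier and Bengio, 2017) and first-order bilevel optimization (Kwon et al., 2023). Those methods add the leader's loss to the follower's objective, whereas ours only rescales or shifts the score.

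## 7 Conclusion

When a shift comes from rational agents, the data show which directions affect the risk. This lowers the sample complexity of performative optimization from at least $d^2$ to about $\sqrt d$, and removes the dimension when responses are smooth. Several questions remain.

- What is the right dependence on accuracy when each agent is seen once? Our proof of Theorem 4.1 gives degree about 60 in $1/\varepsilon$, so it does not yet yield a practical method.
- Must the number of deployments grow with $d$ at all when responses are discontinuous?
- What happens when a change of features also changes the label, or when agents care about each other's scores?

## A Proof of Theorem 2.1

Let $u\perp e_1$ be a unit vector and write $t=\langle u,\theta\rangle$. Let $y=1$, and let $x=\pm e_1$ with mean $(1+t)e_1/4$. Under jitter the population responds to $a\theta$, which changes nothing below. We have

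$$\mathrm{PR}(\theta)=\frac{\theta_1^2+1}9-\frac{\theta_1(1+t)}{18}+\frac{\|\theta\|^2}2 .$$

This quadratic is $\frac{17}{18}$-strongly convex, with minimizer $(18e_1+u)/395$. The excess risk is therefore at least $\frac13(t-\frac1{395})^2$. For random $u$,

$$\mathbb E\langle u,\hat\theta\rangle\le\sqrt I,\qquad I=\mathbb E\big\|\mathbb E[u\mid\text{data}]\big\|^2 .$$

So it suffices to make $I$ smaller than an absolute constant.

*Deployments.* Draw $u$ uniformly from the unit sphere of $e_1^\perp$. Then $n$ deployments reveal at most $n$ linear measurements of $u$, which we may take to be orthonormal. By rotational symmetry, the answers are distributed as $n$ coordinates of $u$, and the posterior mean is the projection of $u$ onto the measured directions. Hence $I\le n/(d-1)$.

*Samples.* Draw the last $d-1$ coordinates of $u$ uniformly from $\pm(d-1)^{-1/2}$. The probability of $x=e_1$ lies in $[\frac12,\frac34]$, and flipping $u_i$ changes it by $|\theta_i|/(4\sqrt{d-1})$. The KL divergence for one sample is thus at most $\theta_i^2/(d-1)$. By the chain rule, the divergences for $N$ samples sum over $i$ to at most $N/(d-1)$.

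Let $P_{\pm i}$ be the law of the data given the sign of $u_i$. Pinsker's and Jensen's inequalities give

$$I\le\frac1{d-1}\sum_i\mathbb E\big|\mathbb E[\operatorname{sign}u_i\mid\text{data}]\big|=\frac1{d-1}\sum_i\mathrm{TV}(P_{+i},P_{-i})\le\frac{\sqrt N}{d-1}.$$

A small enough $c$ gives both claims. ∎

## B Proof of Theorem 3.2

By averaging, it suffices to treat one agent. The only randomness is then $p=(a,b)\in Q$. Below, $C$ denotes absolute constants.

**Threshold agents.** The two losses differ only if exactly one of the scores accepts the agent. Suppose she is accepted under $ag+b$ by presenting $x$, is rejected under $af+b$, and $|f(x)-g(x)|\le\kappa$. Then

$$0\ \ge\ a\sup_Af+b\ \ge\ af(x)+b\ \ge\ -\kappa .$$

For each $a$ this confines $b$ to an interval of length $\kappa$, which has probability at most $\kappa/r$. Exchanging $f$ and $g$ proves the inequality with $2/r$ in place of $L$.

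**Score-seeking agents.** We express the loss through the gradient of the agent's optimal utility and integrate by parts. Define

$$V_f(p)=\max_{x\in A}U(af(x)+b,x),\qquad \mathcal C=\{v\in\mathbb R^2:1\le v_2\le\Lambda,\ |v_1|\le v_2\}.$$

Each function in the maximum has gradient $\partial_sU\cdot(f(x),1)$, which lies in the convex set $\mathcal C$, and Hessian at least $-2\Lambda I$. So $V_f$ is Lipschitz and $V_f+\Lambda\|p\|^2$ is convex.

Let $p$ be an interior point where $V_f$ is differentiable, and let $x$ be the choice there. The function indexed by $x$ touches $V_f$ from below at $p$, so $\nabla V_f(p)=\partial_sU\cdot(f(x),1)$. For almost every $p$, the loss therefore equals $\Psi(p,\nabla V_f(p))$, where

$$\Psi(p,v)=\varphi(av_1/v_2+b,\ y).$$

The first and second derivatives of $\Psi$ on $Q\times\mathcal C$ are bounded by $C$.

*Claim.* Suppose $V+\Lambda\|p\|^2$ is convex on $Q$, $\nabla V\in\mathcal C$ almost everywhere, and $h$ is Lipschitz. Then

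$$\Big|\int_Q\langle\nabla_v\Psi(p,\nabla V),\nabla h\rangle\,dp\Big|\le C\Lambda r\,\sup|h|.\tag{1}$$

First let $V$ be smooth, and put $\psi(p)=\nabla_v\Psi(p,\nabla V(p))$. Both eigenvalues of $\nabla^2V$ are at least $-2\Lambda$, so

$$|\operatorname{div}\psi|\le C(1+\|\nabla^2V\|)\le C(1+6\Lambda+\operatorname{tr}\nabla^2V).$$

The divergence theorem gives $\int_Q\operatorname{tr}\nabla^2V\le4r\Lambda$. Hence $\int_Q|\operatorname{div}\psi|\le C\Lambda r$. Integrating by parts proves (1), since the boundary term is at most $Cr\sup|h|$.

For general $V$, mollify on a smaller concentric square. This preserves both hypotheses, and the gradients converge almost everywhere. Apply dominated convergence, and then let the square grow to $Q$. This proves the claim.

Now let $\Delta=V_g-V_f$, and let $h$ be $\Delta$ clipped to $[-\Lambda\kappa,\Lambda\kappa]$. Almost everywhere, $\nabla h=\mathbf 1\{|\Delta|\le\Lambda\kappa\}\nabla\Delta$, and so

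$$\mathbf 1\{|\Delta|\le\Lambda\kappa\}\big(\Psi(p,\nabla V_g)-\Psi(p,\nabla V_f)\big)=\int_0^1\big\langle\nabla_v\Psi(p,\nabla V_f+t\nabla\Delta),\nabla h\big\rangle\,dt .$$

Each $V_f+t\Delta$ satisfies the hypotheses of the claim. Average over $Q$, which has area $r^2$. Since losses lie in $[0,1]$,

$$|R(f)-R(g)|\le C\Lambda^2\kappa/r+\Pr\big(|\Delta(p)|>\Lambda\kappa\big).$$

If $\Delta(p)>\Lambda\kappa$ and $x$ is the choice under $ag+b$, then

$$\Lambda\kappa<\Delta(p)\le U(ag(x)+b,x)-U(af(x)+b,x)\le\Lambda|g(x)-f(x)|.$$

If $\Delta(p)<-\Lambda\kappa$, the same conclusion holds for the choice under $af+b$. These two events give the two probabilities in the theorem. ∎

## C Proof of Theorem 4.1

**Parameters.** Note that $L\ge2$ and that $\Theta$ has diameter at most 1. Set

$$K=\lceil\log_2\log_2d\rceil,\qquad \beta=\frac{\varepsilon^2}{100L},\qquad \rho=\frac{\beta\sigma}{2KL},\qquad J=\Big\lceil\Big(\frac{4KL}\beta\Big)^4\Big\rceil,$$

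and $\eta=1/(2L\sqrt J)$, $S=\lceil4/(\sigma\varepsilon)\rceil$, $\tau=2J^{-1/4}$. Starting from $n_K=d$, define

$$m_k=\Big\lceil\frac{K\sqrt{n_k}}{\rho\beta}\Big\rceil,\qquad n_{k-1}=2Jm_k,\qquad M=\lceil n_0^2/\rho^2\rceil .$$

The updates keep the subspaces nested. Each round adds at most $m_k+1$ vectors to $W_{k-1}$, so $\dim W_k\le n_k$ always. Since $(K+1)\rho<\sigma$, all probes lie within $\delta$ of the center, and hence in $B$.

**Notation.** Fix a stage with center $\theta$. Let $\mathcal F_j$ be the history through step 1 of round $j$. In that round, $W_k$ and $\Pi_k$ refer to the subspaces at this moment. Let

$$R_j(w)=\mathbb E_\xi\,R\big(w+\rho(\xi_0+\dots+\xi_K)\big),$$

with every $\xi_k$ uniform in the unit ball of $W_k$. Because $\xi_K$ has a density, $R_j$ is $C^1$ and its gradient is the corresponding average of $\nabla R$. Therefore

$$\|\nabla R_j\|\le L,\qquad |R_j-R|\le\beta\sigma,\qquad h_j:=\nabla R_j(w_j)+\gamma w_j\in\partial_\delta\mathrm{PR}_r(\theta).$$

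For a level-$k$ probe $\vartheta$ at $w_j$, the divergence theorem in $W_k$ gives (Flaxman et al., 2005)

$$\Pi_k\nabla R_j(w_j)=\frac{\dim W_k}\rho\,\mathbb E[R(\vartheta)\xi_k\mid\mathcal F_j].\tag{2}$$

Thus $\mathbb E[g_j\mid\mathcal F_j]=h_j-e_j$, where $e_j=(I-\Pi_0)\nabla R_j(w_j)$ is the part of the gradient that the learner misses. By the choice of $M$, the conditional variance of $g_j$ is at most 1. Hence $\mathbb E\|g_j\|^2\le(L+1)^2+1\le4L^2$.

**Step 1: a large slope is displayed.** Condition on $\mathcal F_j$. Let $k\ge1$ and $u\in W_k$ with $\|u\|\le1$. Let $\pi$ be the probability that some level-$k$ sample in step 3 has $|\langle\nabla f_\vartheta(x),u\rangle|>\tau$. We claim that

$$|\langle\nabla R_j(w_j),u\rangle|\le L(\tau+\rho)+\frac{\sqrt{n_k}}{\rho m_k}+4L\sqrt\pi.\tag{3}$$

Assume $u\ne0$, and put $n=\dim W_k$, $\hat u=u/\|u\|$ and $Z=\langle\xi_k,\hat u\rangle$. Then $\mathbb EZ^2=1/n$ and $\mathbb EZ^4\le3/n^2$. Reflecting $\xi_k$ in $\hat u^\perp$ preserves its law, negates $Z$, and sends $\vartheta$ to $\vartheta'=\vartheta-2\rho Z\hat u$. By (2),

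$$\langle\nabla R_j(w_j),u\rangle=\frac{n\|u\|}{2\rho}\,\mathbb E\big[(R(\vartheta)-R(\vartheta'))Z\big].\tag{4}$$

Let $q(\vartheta)=\Pr_{\mathcal D_r(f_\vartheta)}(|\langle\nabla f_\vartheta(x),u\rangle|>\tau)$ and $\kappa=2\rho|Z|(\tau/\|u\|+\rho)$. By Taylor's theorem, $|f_\vartheta(x)-f_{\vartheta'}(x)|>\kappa$ implies $|\langle\nabla f_\vartheta(x),u\rangle|>\tau$, and likewise at $\vartheta'$. Theorem 3.2 therefore gives

$$|R(\vartheta)-R(\vartheta')|\le L\kappa+q(\vartheta)+q(\vartheta').$$

Let $E$ be the event that $q(\vartheta)$ or $q(\vartheta')$ exceeds $1/m_k$. The complement of $E$ contributes at most $L(\tau+\rho)+\sqrt n/(\rho m_k)$ to the absolute value of (4).

On $E$ we use the Lipschitz bound $|R(\vartheta)-R(\vartheta')|\le2L\rho|Z|$. By Cauchy–Schwarz, $E$ contributes at most $L\,\mathbb E[nZ^2\mathbf 1_E]\le L\sqrt{3\Pr(E)}$. Finally,

$$\pi=\mathbb E\big[1-(1-q(\vartheta))^{m_k}\big]\ge\tfrac12\Pr\big(q(\vartheta)>1/m_k\big)\ge\tfrac14\Pr(E).$$

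This proves (3).

**Step 2: no fixed direction is missed for long.** Let $u$ be $\mathcal F_i$-measurable with $\|u\|\le1$. We claim that

$$\mathbb E\sum_{j=i}^J|\langle e_j,u\rangle|\le3\beta J.\tag{5}$$

In round $j\ge i$, write $u_k=(\Pi_k-\Pi_{k-1})u$, so that $\langle e_j,u\rangle=\sum_{k=1}^K\langle\nabla R_j(w_j),u_k\rangle$. Apply (3) to $u_k$, and call the resulting probability $\pi_{jk}$.

Suppose a level-$k$ sample has $|\langle\nabla f_\vartheta(x),u_k\rangle|>\tau$. The vector $(\Pi_k-\Pi_{k-1})\nabla f_\vartheta(x)$ has norm at most 1, is orthogonal to the old $W_{k-1}$, and lies in the new one. Its inner product with $u$ exceeds $\tau$ in absolute value. So $\|\Pi_{k-1}u\|^2$ grows by more than $\tau^2$.

This quantity never decreases within a stage and is at most 1. Hence $\mathbb E\sum_j\pi_{jk}\le\tau^{-2}$, and Cauchy–Schwarz gives $\mathbb E\sum_j\sqrt{\pi_{jk}}\le\sqrt J/\tau$. Summing (3) over $j$ and $k$ bounds the left side of (5) by

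$$J\Big(4KLJ^{-1/4}+KL\rho+\sum_{k=1}^K\frac{\sqrt{n_k}}{\rho m_k}\Big)\le3\beta J.$$

**Step 3: the missed gradients average out.** Bars denote averages over $j\le J$. Apply (5) with $u=e_i/L$ for each $i$. This gives

$$\mathbb E\|\bar e\|^2\le\frac2{J^2}\sum_{i=1}^J\mathbb E\sum_{j=i}^J|\langle e_j,e_i\rangle|\le6L\beta\le\frac{\varepsilon^2}{16}.$$

The vectors $g_j-h_j+e_j$ are martingale differences with second moment at most 1. Therefore

$$\mathbb E\|\bar g-\bar h\|\le J^{-1/2}+\varepsilon/4.\tag{6}$$

**Step 4: descent.** The function $R_j$ is fixed before $w_j$ is drawn. So the average of $\sigma\langle h_j,v_j-\theta\rangle$ over $w_j$ is the increment of $R_j+\frac\gamma2\|\cdot\|^2$ along the segment. Also $\langle e_j,v_j-\theta\rangle=0$, because $v_j-\theta\in W_0$. The next center $\theta^+$ thus satisfies

$$\frac1\sigma\,\mathbb E\big[\mathrm{PR}_r(\theta^+)-\mathrm{PR}_r(\theta)\big]\le\frac1J\,\mathbb E\sum_j\langle g_j,v_j-\theta\rangle+2\beta .$$

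Projected gradient descent (Zinkevich, 2003) guarantees, for all $v\in\Theta$ at once,

$$\sum_j\langle g_j,v_j-v\rangle\le\frac1{2\eta}+\frac\eta2\sum_j\|g_j\|^2 .$$

The right side has expectation at most $2L\sqrt J$. Choose $v$ to maximize $\langle\bar h,\theta-v\rangle$. Since $\bar h\in\partial_\delta\mathrm{PR}_r(\theta)$, this maximum is at least $\mathrm{Gap}_\delta(\theta)$. Using (6) and $3L/\sqrt J\le\beta$, we obtain

$$\mathbb E\,\mathrm{Gap}_\delta(\theta)\le\frac1\sigma\,\mathbb E\big[\mathrm{PR}_r(\theta)-\mathrm{PR}_r(\theta^+)\big]+3\beta+\frac\varepsilon4 .$$

Average over the stages and use $0\le\mathrm{PR}_r\le2$. This gives $\mathbb E\,\mathrm{Gap}_\delta(\hat\theta)\le2/(\sigma S)+3\beta+\varepsilon/4\le\varepsilon$.

**Step 5: counting.** Let $H=4JK/(\rho\beta)$. Then $n_{k-1}\le H\sqrt{n_k}$, so by downward induction $n_k\le H^2d^{2^{k-K}}$. In particular, $n_0\le2H^2$, and $n_k\le H^2\sqrt d$ for $k<K$. The learner makes $SJ(M+K)$ deployments and uses at most $S(JM+KH^2\sqrt d)$ samples. All of $S,J,H,M$ are polynomial in $KL/(\varepsilon\delta)$.

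**Lipschitz responses.** Take $K=1$, $m_1=\lceil8\Lambda^2/\tau^3\rceil$ and $n_0=2Jm_1$, and keep the other formulas. No parameter of the learner now depends on $d$. Only the bound outside $E$ in Step 1 changes.

Call an agent *active* at $\vartheta$ if her choice has $|\langle\nabla f_\vartheta(x),u\rangle|>2\tau$ for some $p\in Q$. This quantity then exceeds $\tau$ on a subsquare of side $\min\{r,\tau/(2\Lambda)\}$, which is at least a $\tau^2/(4\Lambda^2)$ fraction of $Q$. So outside $E$, the agents active at $\vartheta$ or $\vartheta'$ have mass at most $8\Lambda^2/(\tau^2m_1)\le\tau$.

Apply Theorem 3.2 to each agent separately. Use $\kappa=2\rho|Z|$ for the active agents and $\kappa=2\rho|Z|(2\tau/\|u\|+\rho)$ for the rest. In both cases the two probabilities vanish. Outside $E$ we get

$$|R(\vartheta)-R(\vartheta')|\le2L\rho|Z|\,(2\tau/\|u\|+\rho+\tau).$$

So (3) holds with $\sqrt{n_k}/(\rho m_k)$ replaced by $2L\tau$, which is at most $\beta$. Steps 2–4 are unchanged, and the learner uses $SJ(M+m_1)$ samples. ∎

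## D Proof of Theorem 4.2

1. The function $\mathrm{PR}_r$ is convex and $2L$-Lipschitz. If $g$ is its gradient at a point within $\delta$ of $\theta$, then for all $v\in\Theta$,
$$\mathrm{PR}_r(v)\ge\mathrm{PR}_r(\theta)+\langle g,v-\theta\rangle-4L\delta .$$
This passes to the closed convex hull. So the excess risk of $\theta$ is at most $\mathrm{Gap}_\delta(\theta)+4L\delta$. Apply Theorem 4.1 with accuracy $\varepsilon/2$.

2. Take $r=\varepsilon/2$ and jitter only the scale. With utilities $s-c(x)$, a choice that is optimal at $(a,0)$ is optimal at every $(a,b)$. Appendix B therefore applies to these choices, with $\Lambda=1$ and $\Psi(p,v)=\varphi(av_1/v_2,y)$. Hence Theorem 4.1 and part 1 hold for the convex objective $\mathbb E_a\mathrm{PR}(a\theta)$, whose ridge weight is $\gamma\,\mathbb Ea^2$.

   Let $\theta$ minimize this objective up to expected error $\varepsilon/2$, and return $\hat\theta=(\mathbb Ea)\theta\in\Theta$. Convexity and $0\le\mathrm{PR}(\theta_{\rm PO})\le\mathrm{PR}(0)\le1$ give
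$$\mathbb E\,\mathrm{PR}(\hat\theta)\le\mathbb E\,\mathrm{PR}(a\theta)\le\mathbb E\,\mathrm{PR}(a\theta_{\rm PO})+\frac\varepsilon2\le\mathrm{PR}(\theta_{\rm PO})+\frac r2+\frac\varepsilon2 .$$

This proves both parts. ∎

## E Proof of Theorem 4.3

Let $\nu=\sqrt{\log d/(d-1)}$, which is below $\frac12$ for large $d$. Draw $u$ uniformly from the sphere of radius $\frac12$ in $e_1^\perp$. For $\theta\in B$, write

$$t=\langle u,\theta\rangle,\qquad V=\max\{\nu\|\theta\|,-t\},\qquad s=t+V=\max\{t+\nu\|\theta\|,0\}.$$

The population consists of three groups of equal mass.

1. The label is $1$ and $A=\{e_1\}$. The score is $\theta_1$.
2. The label is $-1$, $A=\nu B\cup\{-u\}$, and all costs are zero. Ties favor $\nu B$, and at $\theta=0$ the choice is $0$. The score is $V$.
3. The label is $0$ and $A=\{\pm e_1\}\cup(u+\nu B)$. The ball is free, and $c(\pm e_1)=\pm\omega$, where $\omega$ is uniform on $[-3,3]$ across agents.

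Up to a null event, an agent in the third group chooses from the ball exactly when $|\theta_1-\omega|<s$. This has probability $s/3$ and gives the score $s$. Otherwise her score is $\pm\theta_1$. Adding the three losses,

$$27\Big(\mathrm{PR}(\theta)-\frac{\|\theta\|^2}2\Big)=(\theta_1-1)^2+\theta_1^2+1+V^2+\frac{s^3}3+\Big[\Big(2-\frac{\theta_1^2}3\Big)V-\frac{\theta_1^2t}3\Big].\tag{7}$$

**Convexity.** The functions $V$ and $s$ are convex and nonnegative, so the terms outside the bracket are convex. The bracket equals

$$\max_{x\in\nu B\cup\{-u\}}\Big\{2\langle x,\theta\rangle-\tfrac13\theta_1^2\langle x+u,\theta\rangle\Big\}.$$

Since $\|x+u\|\le1$, each function in this maximum has Hessian of norm at most 2 on $B$. So PR is $\frac{25}{27}$-strongly convex.

**Good models correlate with $u$.** The function $((\theta_1-1)^2+\theta_1^2+1)/27+\theta_1^2/2$ is minimized at $\theta_1=\frac2{31}$. Call its minimum $m^*$. By (7), every $\theta\in B$ with $|t|\le\nu$ has $\mathrm{PR}(\theta)\ge m^*-\nu/81$.

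Now let $t_0=10^{-5}$. The model $\frac2{31}e_1+4t_0u$ lies in $\Theta$ and has risk

$$m^*+2t_0^2+\frac{t_0^3-(2/31)^2t_0}{81}+O(\nu)\le m^*-3\cdot10^{-10}+O(\nu).$$

So for large $d$, every model with $|t|\le\nu$ has excess risk at least $2\cdot10^{-10}$.

**The learner does not see $u$.** Run the learner on the reference population obtained by setting $u=0$. Couple this with the true run by using the same internal randomness, groups and values of $\omega$. In the reference run, the weights shown to the $N$ agents and the output are independent of $u$. By concentration on the sphere, each such vector $\theta$ satisfies

$$\Pr\big(|\langle u,\theta\rangle|>\nu\|\theta\|\big)\le2e^{-2(d-1)\nu^2}=2/d^2 .$$

When $|t|\le\nu\|\theta\|$, an agent acts identically in both populations unless she is in the third group and $|\theta_1-\omega|\le2\nu$. That event has probability at most $2\nu/9$. Hence the two runs coincide and $|\langle u,\hat\theta\rangle|\le\nu$, except with probability at most

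$$2N\nu/9+2(N+1)/d^2 .$$

For $N\le1/\nu$ and large $d$, this is at most $\frac12$. So some $u$ gives expected excess risk at least $10^{-10}$. ∎

## F Proof of Theorem 5.1

**The gradient identity.** Fix an agent. Let $V(a,b,\theta)$ be her optimal utility, and let $w=\partial_sU\ge1$ at her choice. Put $H=aG$. The function $V$ is $C^1$, and freezing the choice gives a function that touches $V$ from below. Therefore

$$\partial_aV=wF,\qquad\partial_bV=w,\qquad\nabla_\theta V=wH .$$

The right sides are $C^1$, so the mixed partial derivatives of $V$ agree:

$$\nabla_\theta(wF)=\partial_a(wH),\qquad\nabla_\theta w=\partial_b(wH),\qquad\partial_aw=\partial_b(wF).$$

Substituting the last two equations into the first gives

$$w\nabla_\theta F=w\,\partial_aH+\partial_b(wF)H-F\,\partial_b(wH)=w\big(\partial_aH+(\partial_bF)H-F\,\partial_bH\big).$$

At $(a,b)=(1,0)$ this reads

$$\nabla_\theta F=G+\partial_aG+(\partial_bF)G-F\,\partial_bG.\tag{8}$$

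The left side includes the agent's response to all $d$ parameters. The right side involves only her response to two scalars.

Expression (8) is bounded, so we may differentiate under the expectation to get $\nabla\mathrm{PR}(\theta)=\mathbb E[\partial_s\varphi(F,y)\nabla_\theta F]+\gamma\theta$. Since $\tilde FG-F\tilde G=(\tilde F-F)G-F(\tilde G-G)$, the vector $c_t$ estimates the last three terms of (8), multiplied by $\partial_s\varphi(F,y)$, by finite differences. Let $\mathbb E_t$ denote expectation given the steps before $t$. Smoothness gives

$$\|c_t\|\le4\Lambda,\qquad\big\|\mathbb E_t[\nabla\ell(z_t;\theta_{t-1})+c_t]-\nabla\mathrm{PR}(\theta_{t-1})\big\|\le2\Lambda\zeta_t .$$

**Convergence.** First-order optimality of the retraining step gives

$$\theta_t=\mathrm{Proj}_\Theta(\theta_{t-1}-g_t/\lambda_t),\qquad g_t=\nabla\ell(z_t;\theta_t)+c_t .$$

Here $\|g_t\|\le6\Lambda$, so $\|\theta_t-\theta_{t-1}\|\le6\Lambda/\lambda_t$. The gradient $\nabla\ell(z;\cdot)$ is 3-Lipschitz. Therefore $\|\mathbb E_tg_t-\nabla\mathrm{PR}(\theta_{t-1})\|\le20\Lambda/\lambda_t$.

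Let $D_t=\mathbb E\|\theta_t-\theta_{\rm PO}\|^2\le1$, and take $\mu=0$ in the convex case. Expanding the projected step and using $\mu$-strong convexity,

$$\mathbb E\,\mathrm{PR}(\theta_{t-1})-\mathrm{PR}(\theta_{\rm PO})\le\frac{(\lambda_t-\mu)D_{t-1}-\lambda_tD_t}2+\frac{38\Lambda^2}{\lambda_t}.$$

For part 1, average over $t\le T$. The right side becomes at most $39\Lambda/\sqrt T$. For part 2, multiply by $t$ and sum. The terms in $D_t$ telescope to a nonpositive number, and the remaining terms sum to at most $76\Lambda^2T/\mu$. Divide by $T(T+1)/2$. In both cases Jensen's inequality transfers the bound to the averaged model. ∎
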